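# The Cost of Removing Shared Randomness in CONGEST

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Newman's theorem, two communicating parties can replace shared coins with private coins at almost no cost. We determine this cost in CONGEST, for problems with polynomial-size inputs in which each node's output is judged on its own. When each node may err with constant probability, a slowdown of $O(\log n/\log\log n)$ always suffices. For every $T\le n^{1-\Omega(1)}$, this slowdown is necessary for some problem that shared coins solve in $O(T)$ rounds. For success with high probability, a slowdown of $O(\log n)$ suffices.

The lower bound already holds for color sampling. Given a partial coloring with $q$ colors, a node must find a color unused within distance 3 whenever a tenth of the colors qualify. Shared coins do this in three rounds. With private coins, constant error and $\log^5 n\le q\le\sqrt n$, it takes $\Theta(\log n/\log\log n)$ rounds, although $O(1)$ rounds suffice at distance 2. The hard input distribution comes from Brouwer's fixed point theorem.

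## 1 Introduction

A common way to fit a LOCAL algorithm into the $O(\log n)$-bit messages of CONGEST is to replace large sets by small random samples or sketches. Sketches from different nodes can usually be combined only if they were made with the same random choices. It is therefore convenient to let all nodes read one random string, but the model gives them only private coins.

For two parties the difference is minor. Newman [New91] showed that the shared string can be drawn from a short fixed list, so one party simply sends an index. Halldórsson and Nolin [HN21] brought this idea to distributed coloring. Their *representative sets* let a node sample unused colors in $O(1)$ rounds, also at distance 2. They note that Newman's theorem itself does not apply, because one seed cannot quickly reach the whole network. This leaves a general question: what does it cost to remove shared randomness from a CONGEST algorithm?

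We answer it for *pointwise* problems, where inputs have polynomial size and the instance determines a set of acceptable outputs for each node. Examples are evaluating a function, estimating a local statistic, and finding an unused color. In LOCAL, shared coins never help with such problems, since a node can collect its neighborhood and simulate the algorithm by itself. Any gap in CONGEST is thus caused by bandwidth.

Our main result is that there is a gap, and that it opens exactly one hop beyond the reach of representative sets. Suppose that a tenth of the $q$ colors are unused within distance 3 of a node. With shared coins, the node finds one with probability $2/3$ in three rounds of $O(1)$-bit messages. We prove that, for $q\le\sqrt n$, a private-coin algorithm with $r$ rounds and $B$-bit messages must have
$$rB=\Omega\big(\min\{\sqrt q,\ n^{1/(20r)}\}\big).$$
For $\log^5n\le q\le\sqrt n$, this means $\Omega(\log n/\log\log n)$ CONGEST rounds. For $q=\lfloor\sqrt n\rfloor$, constant-round algorithms need messages of $n^{\Omega(1)}$ bits. The bound holds even if each node is given the coins of all nodes within distance $r$ for free. Better compression of random seeds therefore cannot avoid it.

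We match this with a general simulation. A $T$-round shared-coin CONGEST algorithm for a pointwise problem can be run with private coins in $O(T\log n/\log\log n)$ rounds, adding $o(1)$ to each node's error probability. In $O(T\log n)$ rounds, the added error is $1/\mathrm{poly}(n)$. Finally, the loss is truly multiplicative: for every $T\le n^{1-\Omega(1)}$, some problem with shared-coin complexity $O(T)$ needs $\Omega(T\log n/\log\log n)$ rounds with private coins.

### 1.1 Related Work

The closest general result is due to Ghaffari [Gha15]. He removed shared randomness with an $O(\log^2 n)$ slowdown from algorithms whose nodes have canonical outputs, by sharing short seeds within clusters. Our simulation follows his plan, but uses a single partition that every small ball meets in few parts. The partition and its analysis are the random shifts of [MPX13, MPVX15]. To our knowledge, no superconstant lower bound on the slowdown was known for pointwise problems.

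Representative sets [HN21] were later extended to hash functions and used for list coloring and distance-2 coloring [HNT22, FHN23]. Verifying a distance-3 coloring is known to be hard in CONGEST [FHN20]. That bound comes from set disjointness and does not distinguish the two kinds of coins.

Separations are known in models without interaction, where players send one message to a referee [NS96, BK97, BMRT14]. Balliu et al. [BGK+25] gave a locally checkable problem for which shared coins help exponentially in LOCAL. Their problem constrains the outputs of different nodes jointly, and shows that our simulation cannot extend to all problems.

Two steps of our lower bound have relatives elsewhere. The weak correlation between neighbors in an expander is a finite form of correlation decay for local algorithms [BSV15, BGH17]. Topological arguments have been used to find distributions on which a learning algorithm has no stable output [CMY23, DPVV23].

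## 2 Intuition and preliminaries

### 2.1 Sampling colors from afar

Suppose that some nodes have a color in $[q]$. The *distance-$t$ palette* $\psi^t_v$ is the set of colors used by no node within distance $t$ of $v$. We consider two problems.

* **FreeColor$_t$.** Each node $v$ with $|\psi_v^t|\ge q/10$ outputs a color of $\psi^t_v$.
* **PaletteTest$_t$.** Each node $v$ outputs 1 if $|\psi^t_v|\ge q/10$, and 0 if $\psi_v^t=\emptyset$.

In the remaining cases any output is acceptable.

With shared coins both problems are easy. The nodes read $s$ uniformly random colors, and each node marks in an $s$-bit vector those equal to its own color. After $t$ rounds of taking bitwise ORs, the unmarked entries at $v$ are the sampled colors in $\psi_v^t$. The error is at most $0.9^s$. This is below $1/3$ for $s=11$, and $1/\mathrm{poly}(n)$ for $s=\Theta(\log n)$.

At distance 2, a node can choose its own sample and send it to its neighbors, who know the colors around them. At distance 3, a relay receives a different sample from each neighbor, and may have to get all the answers across a single edge. It can only afford to ask about a few colors, and nearby relays must ask about the same ones.

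On an expander, this forces those colors to be popular throughout the network. Distant relays are independent, so the popular colors are predictable, and we would like an input that makes them useless. The difficulty is that the algorithm may inspect the input and change its favorite colors. In fact, no single input distribution is hard for all algorithms, because for any distribution we can fix the shared coins to a good value. We therefore choose the distribution as a fixed point: it blocks the colors that the algorithm favors on that same distribution.

### 2.2 Tools and notation

Nodes have distinct $O(\log n)$-bit identifiers, know $n$ and the problem parameters, and have unlimited computing power. Messages have at most $B$ bits, with $B=O(\log n)$ in CONGEST. Logarithms are binary.

**Definition 2.1 (Pointwise problems).** An instance is a network with a $\mathrm{poly}(n)$-bit input at each node. A *pointwise problem* specifies a set of acceptable outputs for each instance and node. An algorithm has *error* $\epsilon$ if, for every instance and node, the node's output is acceptable with probability at least $1-\epsilon$.

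**Definition 2.2 (Coins).** With *private coins*, each node has its own independent random string. With *shared coins*, all nodes also read one common string. An $r$-round algorithm uses *local coins* if it has private coins and each node is initially told the strings of all nodes within distance $r$.

We write $H$ for entropy and $I$ for mutual information. The *bias* of a random bit $Z$ is $\mathbb E[(-1)^Z]$. We use three standard facts.

* **(F1)** If $Z_1,\dots,Z_m,R$ are independent, then $\sum_i I(Z_i;\Pi,R)\le H(\Pi)$ for every discrete random variable $\Pi$.
* **(F2)** Distributions with Kullback–Leibler divergence $\kappa$ have total variation distance at most $\sqrt{\kappa/2}$ (Pinsker's inequality).
* **(F3)** A bit $Z$ of bias $\gamma$ satisfies $\gamma^2/2\le 1-H(Z)\le\gamma^2$.

**Lemma 2.3 ([MSS18]).** For every even $N$ and every $d\ge3$, there is a $d$-regular bipartite multigraph $X$ on $N$ vertices whose second largest adjacency eigenvalue is at most $2\sqrt{d-1}$.

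Let $f:V(X)\to[0,1]$ have mean $\bar f$. Splitting $f$ into its constant part and the orthogonal part gives
$$\frac1{|E(X)|}\sum_{uv\in E(X)}f(u)f(v)\le\bar f^{\,2}+\frac2{\sqrt d}\,\bar f.\tag{1}$$

## 3 Simulating shared randomness

We start with the upper bound. Fix a constant integer $c\ge1$.

**Theorem 3.1.** Suppose a pointwise problem has a shared-coin algorithm with $T\le n$ rounds, $B$-bit messages and error $\epsilon$. Let $k=O(\log n)$ be a positive integer, $\eta\in(0,1)$, and $K=\lceil n^{1/k}\ln(1/\eta)\rceil$. Then the problem has a private-coin algorithm with error $\epsilon+\eta+2n^{-c}$. It uses $O(kT)$ rounds of $O(\log n)$-bit messages, followed by $2T$ rounds of $O(K(B+\log n))$-bit messages.

In CONGEST, this gives error $\epsilon+o(1)$ in $O(T\log n/\log\log n)$ rounds, and error $\epsilon+3n^{-c}$ in $O(T\log n)$ rounds.

The first step is Newman's argument.

**Lemma 3.2.** At the cost of adding $n^{-c}$ to the error, the shared string can be drawn uniformly from a fixed list of $\mathrm{poly}(n)$ strings.

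*Proof.* Draw $m$ shared strings independently. For a fixed instance and node, Hoeffding's inequality shows that the average error over the list exceeds $\epsilon+n^{-c}$ with probability at most $\exp(-2mn^{-2c})$. There are $2^{\mathrm{poly}(n)}$ instances and nodes, so a good list exists for some $m=\mathrm{poly}(n)$. ∎

We call an index into this list a *seed*. It has $O(\log n)$ bits. When $T>n$, one seed can be flooded through each component at no asymptotic cost, so the assumption $T\le n$ loses nothing. There is one more easy case.

**Proposition 3.3.** Suppose that shared coins affect only the last round's messages and the outputs. Then they can be removed with one extra round of $O(\log n)$-bit messages and added error $n^{-c}$.

*Proof.* Before the last round, each node $v$ sends a random seed to its neighbors. Each neighbor replies with the message it would send to $v$ under that seed. The view of $v$ has the same distribution as in the algorithm of Lemma 3.2. ∎

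This is the principle behind the sampling procedure of [HN21]. It solves FreeColor$_2$ and PaletteTest$_2$ w.h.p. in three rounds for $q\le\mathrm{poly}(n)$, since the first round can be spent exchanging colors.

For the general case, let $\rho=n^{-1/k}$. Each node $u$ draws an independent integer *shift* $g_u\ge0$ with $\Pr[g_u\ge m]=\rho^m$. For an integer $D\ge1$, the *score* of $u$ at a node $v$ of the same component is
$$\sigma_v(u)=Dg_u-\mathrm{dist}(u,v).$$
Our algorithms cap the shifts at $g_{\max}=(c+1)k$. This changes some shift with probability at most $n^{-c}$, so we analyze the uncapped shifts.

**Lemma 3.4.** For every $v$, the probability that more than $K$ nodes $u$ satisfy $\sigma_v(u)>\max\sigma_v-D$ is at most $(1-\rho)^K$.

*Proof.* We may assume that the component has more than $K$ nodes. Rank them by score, breaking ties by identifier. Condition on the set $U$ of the first $K$ nodes, on the next node $z$, and on $g_z$. The shifts in $U$ remain independent. Each is conditioned on $g_u\ge m_u$, where $m_u$ is the least shift that ranks $u$ above $z$. Thus each satisfies $g_u\ge m_u+1$ with probability $\rho$. If one does, then $\max\sigma_v\ge\sigma_v(z)+D$, and only nodes of $U$ satisfy the inequality. ∎

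> **Algorithm 1.** Simulation with private coins, using $D=4T+1$.
>
> 1. Each node draws a shift and an independent seed.
> 2. For $Dg_{\max}$ rounds, each node forwards the best triple (score, identifier, seed) that it knows. Scores drop by one per hop, and ties are broken by identifier. The winner at $v$ is the *center* of $v$.
> 3. Each node starts a list with its center's identifier and seed. For $T$ rounds, it merges its list with its neighbors' lists and keeps at most $K$ entries.
> 4. Each node runs one copy of the given algorithm per list entry, with that seed and fresh private coins. Messages are tagged with the center's identifier, and missing messages are replaced arbitrarily. The node outputs the result of its own center's copy.

*Proof of Theorem 3.1.* Since $\sigma_v(v)\ge0$, every maximizer of $\sigma_v$ is within distance $Dg_{\max}$ of $v$. Hence Step 2 finds a maximizer.

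Fix $v$. If $\mathrm{dist}(v,w)\le2T$, then $\sigma_v$ and $\sigma_w$ differ by at most $2T$ everywhere. The center of $w$ therefore has score at least $\max\sigma_v-4T$ at $v$. By Lemma 3.4, except with probability $(1-\rho)^K\le\eta$, the nodes within distance $2T$ of $v$ have at most $K$ distinct centers.

In that case no list within distance $T$ of $v$ is ever truncated. All these nodes run the copy of $v$'s center, so $v$ outputs what it would in a full execution with that seed. The seed is uniform, because centers do not depend on seeds. This proves the error bound.

In CONGEST the algorithm takes $O((k+K)T)$ rounds. Choosing $k=\lceil2\log n/\log\log n\rceil$ and $\eta=2^{-\log^{1/3}n}$ gives $K=O(\log^{5/6}n)$. Choosing $k=\lceil\log n\rceil$ and $\eta=n^{-c}$ gives $K=O(\log n)$. ∎

## 4 A problem that needs shared randomness

All our lower bounds come from one problem.

**Definition 4.1 (Agreement).** Let $X$ be a graph from Lemma 2.3, and let $T,L$ be positive integers. For each vertex $v$ of $X$, the network has a *hub* $h_v$ and an *owner* $o_v$ whose only neighbor is $h_v$. For each edge $e=uv$ of $X$, with $u$ on the left side, it has a separate path of length $2T$ from $h_u$ to $h_v$. The *midpoint* of this path is $t_e$.

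Owner $o_v$ receives a tuple $x_v=(x_v^1,\dots,x_v^T)$ of strings in $\{0,1\}^L$. Midpoint $t_e$ receives $T$ *queries*. A query is a triple $Q=(i,i',y)$ with $i,i'\in[T]$ and $y\in\{0,1,\bot\}^L$. Its *agreement set* is
$$A(Q)=\{j\in[L]:x_u^i(j)\oplus x_v^{i'}(j)=y(j)\}.$$
The query is *rich* if $|A(Q)|\ge0.45L$. In the search version, $t_e$ answers each rich query with an element of $A(Q)$. In the decision version, it answers 1 if $Q$ is rich and 0 if $A(Q)=\emptyset$.

**Theorem 4.2.** Let $k,B$ be positive integers, $a=4kB$ and $C=10^{10}$. Suppose that
$$d\ge Ca^2,\qquad L\ge Ca^2,\qquad N\ge Ca\,d^{2k}.$$
Then, for either version of Agreement, no $kT$-round algorithm with $B$-bit messages and local coins answers each query correctly with probability at least $2/3$ on all inputs. This holds even if the network and its identifiers are known to all nodes.

For the rest of the section, fix an algorithm with these resources. For $\beta\in[0,1]^L$, let $\mu_\beta$ be the input distribution given by the following independent choices:

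* All strings $x_v^i$ and all indices $i,i'$ are uniform.
* In each query, $y(j)=\bot$ with probability $\beta_j$, and otherwise $y(j)$ is a uniform bit.

### 4.1 What the owners reveal

Let $R$ denote the coins of all nodes. Let $\Pi_v$ be the transcript on the edge $o_vh_v$, and let $\Pi=(\Pi_v)_v$. There are fewer than $2^{B+1}$ possible messages, so
$$H(\Pi_v)\le2kT(B+1)\le aT.\tag{2}$$
The *view* $\mathcal V$ consists of $R$, $\Pi$ and all queries. It determines all answers.

Let $\mathcal C_v$ be the set of inputs on which $o_v$ would send its messages of $\Pi_v$ when fed the hub's messages of $\Pi_v$. This set depends only on $\Pi_v$ and the coins that $o_v$ sees.

**Lemma 4.3.** Under $\mu_\beta$, conditioned on $\mathcal V$, the inputs $x_v$ are independent and $x_v$ is uniform on $\mathcal C_v$. It is also uniform on $\mathcal C_v$ when conditioned on $(\Pi_v,R)$ alone.

*Proof.* Fix $R$ and the queries. The hubs' messages are then determined by the owners' earlier messages. By induction on the rounds, the owner inputs that produce an attainable $\Pi$ are exactly those in $\prod_v\mathcal C_v$. The first claim follows because the owner inputs are uniform and independent of $R$ and the queries. The second follows because $(\Pi_v,R)$ determines $\mathcal C_v$. ∎

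We next measure how much is revealed about each coordinate. Draw $\xi$ uniformly from $\mathcal C_v$. Let $w_{v,i,j}\in[0,1]$ be the expected squared bias of $\xi^i(j)$ given $\xi^i(1),\dots,\xi^i(j-1)$. This is a function of $\mathcal C_v$ alone. Define
$$W_{v,j}=\frac1T\sum_{i=1}^Tw_{v,i,j},\qquad p_j(\beta)=\frac1N\sum_v\mathbb E_{\mu_\beta}[W_{v,j}].$$
We call $p_j(\beta)$ the *popularity* of coordinate $j$.

**Lemma 4.4.** For every $\beta$, we have $\sum_jp_j(\beta)\le2a$.

*Proof.* By Lemma 4.3, (F3) and the chain rule,
$$\sum_j\mathbb E[w_{v,i,j}]\le2\big(L-H(x_v^i\mid\Pi_v,R)\big)=2I(x_v^i;\Pi_v,R).$$
By (F1) and (2), the sum of the right side over $i$ is at most $2aT$. Divide by $T$ and average over $v$. ∎

### 4.2 Choosing the distribution

Put $\theta=10^{-5}/a$.

**Lemma 4.5.** There is a $\beta$ with $\sum_j\beta_j\le0.02L$ and $(1-\beta_j)\,p_j(\beta)\le\theta$ for every $j$.

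*Proof.* The variable $W_{v,j}$ is a fixed function of the inputs and $R$. The probability of each input under $\mu_\beta$ is a polynomial in $\beta$, so $p_j$ is a polynomial too. Hence
$$\beta\longmapsto\big(\min\{1,\ p_j(\beta)/\theta\}\big)_{j\in[L]}$$
is a continuous map from $[0,1]^L$ to itself. By Brouwer's theorem it has a fixed point $\beta$. For each $j$, either $\beta_j=1$ or $p_j(\beta)<\theta$. Moreover, Lemma 4.4 gives $\sum_j\beta_j\le2a/\theta=2\cdot10^5a^2\le0.02L$. ∎

From now on the inputs follow $\mu_\beta$ for this $\beta$, and we write $p_j=p_j(\beta)$. Neighboring owners now rarely reveal the same unblocked coordinate.

**Lemma 4.6.** The average over edges $uv$ of $X$ of $\sum_j(1-\beta_j)\,\mathbb E[W_{u,j}W_{v,j}]$ is at most $10^{-4}$.

*Proof.* The set $\mathcal C_v$ is determined by the inputs within distance $kT$ of $h_v$ and the coins within distance $2kT$ of $h_v$. If $u$ and $v$ are more than $2k$ apart in $X$, then their hubs are more than $4kT$ apart. In that case $W_{u,j}$ and $W_{v,j}$ are independent.

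Each $v$ has at most $2d^{2k}$ vertices $u$ within distance $2k$, and for these we use $W_{u,j}W_{v,j}\le W_{v,j}$. Therefore
$$\mathbb E\Big[\Big(\frac1N\sum_vW_{v,j}\Big)^2\Big]\le p_j^2+\frac{2d^{2k}}N\,p_j.$$
Apply (1) to $f(v)=W_{v,j}$ and take expectations. By Lemmas 4.4 and 4.5, the average in the statement is at most
$$\sum_j(1-\beta_j)\,p_j\Big(p_j+\frac{2d^{2k}}N+\frac2{\sqrt d}\Big)\le2a\Big(\theta+\frac{2d^{2k}}N+\frac2{\sqrt d}\Big)\le10^{-4}.\qquad∎$$

### 4.3 What the midpoints learn

Consider a query $Q=(i,i',y)$ on an edge $uv$. Let $S=\{j:y(j)\ne\bot\}$, and let $\bar y\in\{0,1\}^S$ be the bitwise complement of $y$ on $S$. Draw $\xi$ and $\zeta$ independently and uniformly from $\mathcal C_u$ and $\mathcal C_v$. Let $\nu$ be the distribution of $\xi^i\oplus\zeta^{i'}$ restricted to $S$. Define

* $f_1$ as the total variation distance from $\nu$ to the uniform distribution on $\{0,1\}^S$;
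* $f_2=\max\{0,\ 1-2^{|S|}\nu(\bar y)\}$.

Both are functions of $(Q,\Pi,R)$ with values in $[0,1]$. The network has $TNd/2$ *slots* that each hold one query.

**Lemma 4.7.** Averaged over the slots, both $\mathbb E[f_1]$ and $\mathbb E[f_2]$ are at most $0.02$.

*Proof.* We first evaluate $f_1$ and $f_2$ on a fresh query $\tilde Q$, which has the distribution of $Q$ but is independent of $(\Pi,R)$.

Fix $\Pi,R,i,i'$ and $S$. Expand $H(\nu)$ by the chain rule. In the term for coordinate $j$, condition further on the first $j-1$ bits of both $\xi^i$ and $\zeta^{i'}$, which can only lower the entropy. The two strings are independent, and the bias of a XOR of independent bits is the product of their biases. So (F3) gives
$$|S|-H(\nu)\le\sum_{j\in S}w_{u,i,j}\,w_{v,i',j}.$$
Averaging over $i$, $i'$ and $S$ turns the right side into $\sum_j(1-\beta_j)W_{u,j}W_{v,j}$. The left side is the divergence of $\nu$ from the uniform distribution. By Lemma 4.6, (F2) and Jensen's inequality, the slot average of $\mathbb E[f_1(\tilde Q,\Pi,R)]$ is at most $0.01$.

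In the fresh query, $\bar y$ is uniform given $\Pi,R,i,i',S$. Averaging $f_2$ over $\bar y$ gives $\sum_z\max\{0,2^{-|S|}-\nu(z)\}=f_1$. The same bound thus holds for $f_2$.

It remains to return to the real queries. They are mutually independent and independent of $R$. By (F1) and (2),
$$\sum_QI(Q;\Pi,R)\le H(\Pi)\le NaT.$$
The average term is at most $2a/d$. By (F2) and Jensen's inequality, the average total variation distance between $(Q,\Pi,R)$ and $(\tilde Q,\Pi,R)$ is at most $\sqrt{a/d}\le10^{-5}$. Since $f_1,f_2\in[0,1]$, the lemma follows. ∎

*Proof of Theorem 4.2.* Suppose that the algorithm answers each query correctly with probability at least $2/3$. In any slot, the events $j\in A(Q)$ are independent, and $\mathbb E|A(Q)|=\sum_j(1-\beta_j)/2\ge0.49L$. By Hoeffding's inequality, $Q$ is rich with probability at least $0.99$. So $Q$ is rich and correctly answered with probability at least $0.66$.

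For the search version, take a slot with $\mathbb E[f_1]\le0.02$. The view fixes the answer $j$. If $j\notin S$, then $j\notin A(Q)$. If $j\in S$, then Lemma 4.3 gives $\Pr[j\in A(Q)\mid\mathcal V]\le1/2+f_1$. The answer thus lies in $A(Q)$ with probability at most $0.52$, a contradiction.

For the decision version, take a slot with $\mathbb E[f_2]\le0.02$. Define a distribution $\mu'$ by drawing from $\mu_\beta$ and then resetting, in this slot only,
$$y(j)=1\oplus x_u^i(j)\oplus x_v^{i'}(j)\quad\text{for all }j\in S.$$
Under $\mu'$ we always have $A(Q)=\emptyset$, so the answer is 1 with probability at most $1/3$.

The density of $\mu'$ with respect to $\mu_\beta$ is $2^{|S|}\mathbf 1[A(Q)=\emptyset]$. By Lemma 4.3, its conditional expectation given $\mathcal V$ is $2^{|S|}\nu(\bar y)\ge1-f_2$. The answer is a function of $\mathcal V$, so
$$\Pr_{\mu'}[\text{answer}=1]\ge\Pr_{\mu_\beta}[\text{answer}=1]-\mathbb E[f_2]\ge0.64.$$
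This is again a contradiction. ∎

## 5 Color sampling at distance 3

### 5.1 The lower bound

**Theorem 5.1.** There is a constant $c_0>0$ such that the following holds for all $q\le\sqrt n$. If an $r$-round algorithm with $B$-bit messages and local coins solves FreeColor$_3$ or PaletteTest$_3$ with error $1/3$ on all $n$-node graphs, where $r,B\ge1$, then
$$rB\ge c_0\min\{\sqrt q,\ n^{1/(20r)}\}.$$

*Proof.* Let $c_0=1/(8\sqrt C)$ and suppose that the inequality fails. Set
$$T=1,\quad k=r,\quad a=4rB,\quad d=Ca^2,\quad N=2d^{2r+1},\quad L=\lfloor q/4\rfloor.$$
Then $L\ge Ca^2$ and $d\le n^{1/(10r)}$, and the hypotheses of Theorem 4.2 hold.

Start from the Agreement network. Attach $2L$ leaves to each owner. Attach to each midpoint $t_e$ a new node $s_e$ with $q$ leaves of its own. The number of nodes is now at most $Ndq\le d^{5r}\sqrt n\le n$. Attach a path to one hub to reach exactly $n$ nodes.

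Name $4L$ of the colors by triples $(j,b,b')\in[L]\times\{0,1\}^2$. Given an Agreement input, place the following colors on distinct leaves and leave all other nodes uncolored.

* The leaves of a left owner $o_u$ get the colors $(j,b,b')$ with $b\ne x_u^1(j)$.
* The leaves of a right owner $o_v$ get the colors $(j,b,b')$ with $b'\ne x_v^1(j)$.
* The leaves of $s_e$ get the colors $(j,b,b')$ with $b\oplus b'\ne y(j)$, where $y$ comes from the query at $t_e$. They also get the at most three unnamed colors.

For $e=uv$, the colored nodes within distance 3 of $t_e$ are exactly the colored leaves of $o_u$, $o_v$ and $s_e$. Hence
$$\psi^3_{t_e}=\{(j,x_u^1(j),x_v^1(j)):j\in A(Q)\}.$$
A rich query gives a palette of size at least $0.45L\ge q/10$. An empty agreement set gives an empty palette.

Each node of the Agreement network can simulate the nodes attached to it, and this does not increase any distance. We obtain an $r$-round algorithm with $B$-bit messages and local coins for one version of Agreement. This contradicts Theorem 4.2. ∎

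The hard instances are proper partial distance-3 colorings of graphs with maximum degree $q+1$. The theorem concerns sampling from the palettes of a given coloring. It makes no claim about computing a coloring from scratch.

### 5.2 Tight bounds

**Theorem 5.2.** Let $\log^5n\le q\le\sqrt n$. With private coins and error $1/3$, both FreeColor$_3$ and PaletteTest$_3$ have CONGEST complexity $\Theta(\log n/\log\log n)$. If also $q\le\mathrm{poly}(\log n)$, the same holds when all nodes must succeed w.h.p.

*Proof.* If $r\le\log n$, then $rB=O(\log^2n)=o(\sqrt q)$. Theorem 5.1 then forces $n^{1/(20r)}=O(\log^2n)$, which is the lower bound. For error $1/3$, the upper bound follows by applying Theorem 3.1 to the algorithm of Section 2.1 with $s=\Theta(\log n)$.

Now let $q\le\mathrm{poly}(\log n)$. Use the shifts of Section 3 with $k=\lceil10\log n/\log\log n\rceil$ and $D=7$, so that $\rho\ge\log^{-0.1}n$. Run $M=\lceil\log^{1.2}n\rceil$ independent copies of the following trial.

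> **Algorithm 2.** One sampling trial.
>
> 1. Each node $u$ draws a shift and a uniform color, and wakes at time $7(g_{\max}-g_u)$.
> 2. At the first time that a node wakes or receives a color, it takes a color received then, or its drawn color if none arrived, as its *candidate*. It sends the candidate once to all neighbors.
> 3. A node is initially *clean* if its input color is not its candidate. In each of three steps, it stays clean only if all its neighbors are clean and have the same candidate.

If $v$ ends clean, its candidate lies in $\psi_v^3$. A node outputs any such color, or answers 1 exactly when it has one.

By induction on time, each node $w$ acts at time $7g_{\max}-\max\sigma_w$ and takes the color drawn by a maximizer of $\sigma_w$. If $w$ is within distance 3 of $v$, this maximizer has score at least $\max\sigma_v-6$ at $v$. Apply Lemma 3.4 with $K=1$. With probability at least $\rho$, the shifts make all nodes within distance 3 of $v$ take the color of the unique maximizer of $\sigma_v$. This color is uniform. So when $|\psi_v^3|\ge q/10$, all trials fail at $v$ with probability at most $(1-\rho/10)^M=n^{-\omega(1)}$. Capping the shifts adds at most $Mn^{-c}$.

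To schedule Steps 1 and 2, start $\lceil\log^{0.3}n\rceil$ new trials in each round.* All trials finish within $O(\log^{0.9}n+k)$ rounds.
* A node sends once per trial, after independent and identically distributed delays. Its load in a given round is thus a sum of independent indicators, with mean at most $\lceil\log^{0.3}n\rceil$.
* A sum of independent indicators with mean at most $\lambda$ reaches $m$ with probability at most $(e\lambda/m)^m$. So all loads are $O(\log n/\log\log n)$ w.h.p.
* A trial number and a color take $O(\log\log n)$ bits, so each round uses $O(\log n)$ bits per edge.

Step 3 takes $O(M/\log n)$ further rounds for all trials together. ∎

## 6 Other applications

The full parameter range of Theorem 4.2 shows that the slowdown cannot be reduced to an additive cost.

**Theorem 6.1.** Fix $\gamma>0$. For all large $n$ and every $1\le T\le n^{1-\gamma}$, there is a pointwise problem that shared coins solve w.h.p. in $O(T)$ CONGEST rounds, but that needs $\Omega(T\log n/\log\log n)$ rounds with private coins and error $1/3$.

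*Proof.* Take the decision version of Agreement with
$$k=\Big\lfloor\frac{\gamma\log n}{11\log\log n}\Big\rfloor,\qquad d=L=\lceil\log^5n\rceil,\qquad N=2d^{2k+1}.$$
The network has at most $2NdT\le n^{10\gamma/11+o(1)}\,T\le n$ nodes. Pad it with a path attached to a hub, and fix the identifiers. On all other networks, declare every output acceptable. Since $a=4kB=o(\log^2n)$, Theorem 4.2 rules out algorithms with $kT$ rounds.

With shared coins, sample $s=\Theta(\log n)$ coordinates. Each owner sends these coordinates of all its strings to its hub. The hub pipelines them to the midpoints in $O(T)$ rounds. A query is answered with 1 exactly when a sampled coordinate lies in $A(Q)$. Each answer is wrong with probability at most $0.55^s$. ∎

For $T=1$ this shared-coin algorithm takes two rounds, so Proposition 3.3 does not extend from the last round to the last two.

Our bound also covers the standard sketching task of counting distinct elements.

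**Corollary 6.2.** With private coins and error $1/3$, estimating the number of distinct colors within distance 3 up to a factor $1\pm0.05$ takes $\Omega(\log n/\log\log n)$ CONGEST rounds, already for $q=\lceil\log^5n\rceil$.

*Proof.* Such an estimate distinguishes at most $0.9q$ used colors from $q$ used colors. It therefore solves PaletteTest$_3$. ∎

Table 1 collects the bounds.

| Task | Shared coins | Private coins |
|---|---|---|
| FreeColor$_2$, $q\le\mathrm{poly}(n)$ [HN21] | $O(1)$ | $O(1)$ |
| FreeColor$_3$, $\log^5n\le q\le\sqrt n$ | $O(1)$ | $\Theta(\log n/\log\log n)$ |
| Hardest pointwise problem, $T\le n^{1-\Omega(1)}$ | $O(T)$ | $\Theta(T\log n/\log\log n)$ |
| Any pointwise problem, w.h.p. | $T$ | $O(T\log n)$ |

*Table 1: CONGEST rounds. Shared-coin algorithms succeed w.h.p. Private-coin bounds are for error $1/3$, except in the last row.*

## 7 Conclusions

For pointwise problems with bounded error, the worst-case cost of removing shared randomness in CONGEST is a factor $\Theta(\log n/\log\log n)$. Color sampling at distance 3 already pays this cost in full. Rounds can also be traded for bandwidth. For $q=\lfloor\sqrt n\rfloor$ and large constant $r$, Theorems 3.1 and 5.1 show that the message size needed for $r$-round private-coin sampling is $n^{\Theta(1/r)}$.

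Two questions remain. For general problems that must be solved w.h.p., our bounds on the slowdown differ by a factor $\log\log n$. Also, our decision problems have a gap between their yes and no cases, and we do not know whether a total Boolean function gives the same separation.
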